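# Minimax Regret in Logarithmic Time per Step: Reinforcement Learning by Lazy Local Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithms known to attain minimax regret in average-reward Markov decision processes (MDPs) store a transition model and repeatedly plan in it. Model-free algorithms avoid planning, but their regret bounds are worse by polynomial factors. Whether a model-free algorithm can be optimal is an open question of Wei et al. (2020).

We answer it with a method resembling lazy local propagation, which Yi and Wei (2025) used to avoid re-propagation in certified graph unlearning. Our algorithm, LazyQ, performs $O(\log(AT))$ operations in every step and stores $\tilde O(SA)$ numbers, for $S$ states, $A$ actions and $T$ steps. Given the bias span $\sigma$, its regret is $\tilde O(\sqrt{\sigma SAT})$ for every $T$, with no burn-in term. Without prior knowledge it attains $\tilde O(\sqrt{DSAT})$, where $D$ is the diameter. The same update rule attains the minimax rates for discounted and stochastic shortest path problems at the same computational cost.

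## 1 Introduction

An agent that learns to control an unknown MDP pays in regret, and also in the computation it performs between actions. In the average-reward setting, regret $\Omega(\sqrt{DSAT})$ is unavoidable once $T\ge DSA$ (Jaksch et al., 2010). Optimistic model-based algorithms attain this rate for large $T$, even with the bias span $\sigma\le D$ in place of $D$ (Zhang and Ji, 2019; Boone and Zhang, 2024). The sharpest bound we know is $\tilde O(\sqrt{\sigma SAT}+\sigma S^2A)$, due to Zamir et al. (2026). It is optimal when $T\ge\sigma S^3A$. These algorithms keep up to $S^2A$ transition counts and solve a planning problem whenever the counts have changed enough.

Model-free algorithms keep about one number per state-action pair. Wei et al. (2020) obtained regret $\tilde O(\sigma(SA)^{1/3}T^{2/3})$ in this way and asked whether the optimal rate is possible. Zhang and Xie (2023) reached $\tilde O(\sigma S^5A^2\sqrt T)$.

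**Motivations.** Certified graph unlearning had a similar bottleneck: every edit to the graph forced all embeddings to be propagated again. Yi and Wei (2025) removed it by storing unpropagated mass in layered *residues* and repairing an invariant only near the edit. They then showed that the remaining residue fits within the error that their guarantee already tolerates.

Reinforcement learning has the same ingredients. An observed transition is a new edge, replanning is re-propagation, and the regret bound already tolerates statistical error. There are two new obstacles. Values propagate around cycles, so they depend on the very samples used to propagate them. Moreover, the tolerated error is determined by variances, so a worst-case bound on the residue is too coarse.

**Contributions.** We study the following question: *can an agent that propagates values only across the transition it has just observed be minimax optimal at every time horizon?* We prove that it can.

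- **Lazy local propagation of values.** We store the value function as logarithmically many frozen residues. Each residue crosses only edges observed after it was frozen. The algorithm needs no model, planner or exploration bonus.
- **A bound on the unpropagated residue.** We show that the total propagation error has the order of the minimax regret. The main tool is a variance inequality for monotone sequences of functions.
- **Optimal regret in three scenarios.** We treat average-reward, discounted and stochastic shortest path (SSP) problems. For average reward and SSP, the bounds also improve the lower-order terms of the best model-based algorithms by a factor of $S$.

| Algorithm | Regret, up to logarithms | Model-free |
|---|---|---|
| Wei et al. (2020) | $\sigma(SA)^{1/3}T^{2/3}$ | yes |
| Zhang and Xie (2023) | $\sigma S^5A^2\sqrt T$ | yes |
| Zamir et al. (2026), $\sigma$ known | $\sqrt{\sigma SAT}+\sigma S^2A$ | no |
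| Zamir et al. (2026), $\sigma$ unknown | $\sqrt{\sigma SAT}+\sigma^2S^3A$ | no |
| **This paper**, $\sigma$ known | $\sqrt{\sigma SAT}$ | yes |
| **This paper**, $\sigma$ unknown | $\sqrt{\sigma SAT}+\sigma^2SA$, or $\sqrt{\sigma SAT}+DSA$ | yes |

*Table 1: Average-reward regret. Our bounds are attained with $O(\log(AT))$ worst-case time per step.*

## 2 Preliminaries

**Notation.** We use costs, equal to one minus rewards. A pair $x=(s,a)$ has a deterministic cost $c(x)\in[0,1]$, revealed when it is played, and an unknown successor distribution $P_x$. We write $P_xf$ and $\mathrm{Var}_x(f)$ for the mean and variance of $f$ under $P_x$. Assume $S,T\ge2$.

At time $t=0,\dots,T-1$, the agent plays $x_t=(s_t,a_t)$, pays $c_t=c(x_t)$ and observes $s'_t\sim P_t:=P_{x_t}$. Then $s_{t+1}=s'_t$, unless a new episode starts. Let $K_n$ be the number of episodes begun in the first $n$ steps, so $K_n=1$ in a continuing task. Let $\mathcal F_t$ be the history up to and including $x_t$. A sequence of functions $(f_t)$ is *adapted* if $f_t$ is $\mathcal F_t$-measurable.

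Fix $\delta\in(0,1)$ and set $\iota=C_0\log(SAT/\delta)$. We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $X\le C\iota^CY$ for an absolute constant $C$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $(SAT\iota)^{O(1)}e^{-\iota}$. We take the absolute constant $C_0$ large enough that each final failure probability is at most $\delta$. Arithmetic operations have unit cost.

**Regret criteria.** In a weakly communicating MDP, the optimal average cost $\rho^\star$ and a bias function $h$ satisfy
$$\rho^\star+h(s)=\min_a\{c(s,a)+P_{s,a}h\},\qquad \min_s h(s)=0.\tag{1}$$
Let $\sigma=\max\{1,\max_sh(s)\}$. The regret is $\sum_{t<T}(c_t-\rho^\star)$. The diameter $D\in[1,\infty]$ is the maximum, over pairs of distinct states, of the least expected time needed to travel from one to the other.

In a discounted MDP with optimal cost-to-go $V^\star$, the regret is $\sum_{t<T}(c_t-(1-\gamma)V^\star(s_t))$ (Liu and Su, 2020).

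In an SSP, an episode ends on reaching a goal state, and the next episode starts at an arbitrary non-goal state. We assume that some policy is proper, meaning that it reaches the goal almost surely. Let $V^\star$ be the cost-to-go of an optimal proper stationary policy. The regret is the total cost minus the sum of $V^\star$ over the starting states of the episodes begun.

**Concentration.** We use two published inequalities.

**Theorem 2.1 (Feige, 2006).** *If $Y_1,\dots,Y_d$ are independent and nonnegative with common mean $\mu>0$, then $\Pr[\sum_iY_i<(d+1)\mu]\ge1/13$.*

**Theorem 2.2 (Freedman, 1975).** *Let $Y_t\le b$ be martingale differences and let $v\ge0$. With probability at least $1-e^{-\iota}$, every partial sum whose total conditional variance is at most $v$ is at most $\sqrt{2v\iota}+b\iota$.*

## 3 Lazy Local Propagation of Values

LazyQ maintains optimistic cost estimates $Q_t$ and $V_t(s)=\min_aQ_t(s,a)$. They start at zero and never decrease. At a goal state they remain zero.

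Let $L=\lceil\log_2T\rceil$ and $[t]_\ell=2^\ell\lfloor t/2^\ell\rfloor$. The times with $[t]_\ell=b$ form the *level-$\ell$ block* starting at $b$. For $0\le\ell<L$, define the **residue**
$$r_t^{(\ell)}=V_{[t]_\ell}-V_{[t]_{\ell+1}}\ge0,\qquad\text{so that}\qquad V_t=\sum_{\ell<L}r_t^{(\ell)}.$$
A residue is known when its block starts and does not change during the block.

The **reserve** $q_t^{(\ell)}$ is the part of $P_tr_t^{(\ell)}$ that has reached $x_t$. Suppose that $x_t$ has been played $k$ times in the current level-$\ell$ block, including at time $t$. Let $G=\lceil13\iota\rceil$ and $d=\lfloor k/G\rfloor$. Evaluate the residue at the first $Gd$ successors of $x_t$ in this block, and deal these numbers cyclically into $G$ groups. Set
$$q_t^{(\ell)}=\frac{\text{smallest group sum}}{d+1},$$
which is zero when $d=0$.

> **Algorithm 1: LazyQ$(\gamma,\rho)$**, with discount $\gamma\in(0,1]$ and offset $\rho\ge0$.
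>
> Start from $Q_0=0$. At each time $t$:
> 1. Play $a_t\in\arg\min_aQ_t(s_t,a)$ and observe $c_t,s'_t$.
> 2. For each level $\ell$, use $r_t^{(\ell)}(s'_t)$ to update the reserve of $x_t$.
> 3. Set $Q_{t+1}(x_t)=\max\{Q_t(x_t),\ c_t-\rho+\gamma\sum_\ell q_t^{(\ell)}\}$. Leave all other entries unchanged.

*Remark.* From Yi and Wei (2025) we take the terms reserve and residue and the aim of local repair. Our analysis resembles their charging of work to the total mass of a monotone update sequence. Their framework builds on forward push (Andersen et al., 2006) and its dynamic version (Zhang et al., 2016). Their levels count hops, whereas ours measure age, and we invoke none of their theorems. Taking the minimum of shrunken group means to obtain optimism follows the bandit algorithm of Cassel et al. (2025).

**Lemma 3.1 (Approximation error).** *W.h.p., the following holds for all $t$ and $\ell$. With $k$ as above, $\mu=P_tr_t^{(\ell)}$ and $v=\mathrm{Var}_{x_t}(r_t^{(\ell)})$,*
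$$0\le\mu-q_t^{(\ell)}\le\sqrt{\frac{2\iota Gv}{k}}+\frac{2\iota G\mu}{k}.$$

The last term involves the mean of the residue rather than its range. This matters because means telescope over blocks.

**Lemma 3.2 (Invariant).** *On the event of Lemma 3.1, for all $t$ and $x=(s,a)$,*
$$Q_t(x)\le Q_{t+1}(x)\le\max\{0,\ c(x)-\rho+\gamma P_xV_t\}.\tag{2}$$
*Consequently:*

*(i) $V_t(s)\le c(x)+P_xV_t$.*

*(ii) If $U\ge0$ and $U(s)\ge\min_a\{c(s,a)-\rho+\gamma P_{s,a}U\}$ at every non-goal state, then $V_t\le U$ for all $t$.*

**Theorem 3.3 (Worst-case cost).** *LazyQ can be implemented with $O(SA\iota^2)$ memory cells, initially zero, and $O(\log(AT))$ operations in every step. Restarting it takes $O(1)$ operations.*

## 4 Fast and Minimax-Optimal Learning

The next theorem bounds the cumulative Bellman error along the trajectory. The algorithm does not need to know $B$.

**Theorem 4.1.** *Fix $B\ge1$. W.h.p., for every $n\le T$ with $V_{n-1}\le B$,*
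$$\sum_{t<n}\big(c_t-\rho+\gamma V_t(s'_t)-V_t(s_t)\big)\lesssim\sqrt{BSA\Big(BK_n+\sum_{t<n}c_t\Big)}+BSA.$$

### 4.1 Discounted learning

**Theorem 4.2.** *For $\gamma<1$, with probability at least $1-\delta$, LazyQ$(\gamma,0)$ has regret $\tilde O\big(\sqrt{SAT/(1-\gamma)}\big)$.*

This is the minimax rate for this criterion (He et al., 2021; Zamir et al., 2026), and the bound holds for every $T$.

**Analytical challenges.** Let $N_{\ell,b}(x)$ count the visits to $x$ before time $n$ in the level-$\ell$ block starting at $b$. For a sequence $f=(f_t)$, define
$$M_n(f)=\sum_{t<n}\big(f_t(s'_t)-P_tf_t\big),$$
$$\Psi_n(f)=|M_n(f)|+\sum_{\ell<L}\sum_{b,x}\sqrt{N_{\ell,b}(x)\,\mathrm{Var}_x\big(f_b-f_{[b]_{\ell+1}}\big)}.$$
Lemma 3.1 reduces Theorem 4.1 to a bound on $\Psi_n(V)$. The usual argument combines Cauchy–Schwarz with the law of total variance. Here it would lose the square root of the number of blocks. Nor can we assume that residues of short blocks are uniformly small, since the value of a rare successor may jump by $B$.

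**Bounding the variance through thresholds.** We measure a residue by a quantity that is quadratic in small deviations and only linear in large ones. For a distribution $P$ and a function $g\ge0$, put
$$\theta=B/2^L,\qquad\chi_P(g)=P\left[\frac{(g-Pg)^2}{g+Pg+\theta}\right].$$
For a dyadic interval $I=[I^-,I^+)\subseteq[0,2^L)$, write $f_I=f_{I^+}-f_{I^-}$.

**Lemma 4.3 (Monotone variance inequality).** *Let $0\le f_0\le\dots\le f_{2^L}\le B$. For each dyadic $I$, let*
$$w_P(I)=\theta+\max_{J\supseteq I\text{ dyadic}}\chi_P(f_{I^+}-f_{J^-}).$$
*Then, for every $P$ and every level $\ell$,*
$$\sum_{|I|=2^\ell}\frac{\mathrm{Var}_P(f_I)}{w_P(I)}\le500BL^3.$$

The proof uses a counting argument, like that of forward push, at all thresholds at once: total mass $B$ can exceed a threshold $R$ only $B/R$ times. It remains to show that the weights $w$ have a small sum along the trajectory. This follows from the invariant, through the total drift
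$$\Delta_n(f)=\max_{0\le\ell\le L}\sum_{t<n}\big|P_tf_{[t]_\ell}-f_{[t]_\ell}(s_t)\big|.$$

**Lemma 4.4 (Total propagation error).** *Let $f$ be adapted, nondecreasing in $t$ and $[0,B]$-valued. W.h.p., both statements hold for all $n\le T$.*

*(a) If $\kappa_t\ge0$ and $f_u(s_t)\le\kappa_t+P_tf_u$ for all $u\le t<n$, then*
$$\Delta_n(f)\lesssim\sum_{t<n}\kappa_t+B(S+K_n).$$

*(b) $\Psi_n(f)\lesssim\sqrt{BSA\,(\Delta_n(f)+BK_n)}+BSA$.*

### 4.2 Shortest path and episodic learning

**Theorem 4.5.** *In an SSP, let $B=\max\{1,\|V^\star\|_\infty\}$. With probability at least $1-\delta$, for all $n\le T$, the regret of LazyQ$(1,0)$ after $n$ steps is*
$$\tilde O\big(B\sqrt{SAK_n}+BSA\big).$$

If all costs are at least $c_{\min}>0$, this implies that $K$ episodes take $\tilde O(B(K+SA)/c_{\min})$ steps. Any larger $T$ suffices to complete them, and $T$ enters the bound only through logarithms.

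The leading term matches the lower bound of Rosenberg et al. (2020). The second term was $BS^2A$ for the model-based algorithm of Tarbouriech et al. (2021), and $B^5S^2A/c_{\min}^4$ for the model-free algorithm of Chen et al. (2021).

An episodic MDP with horizon $H$ and step-dependent transitions is an SSP with $SH+1$ states and $B\le H$. Theorem 4.5 and the trivial bound $HK$ give regret $\tilde O(\min\{\sqrt{H^3SAK},HK\})$. This is the optimal bound of Zhang et al. (2024), here obtained in logarithmic time per step.

### 4.3 Average-reward algorithm

For the average criterion we search for $\rho^\star$. The algorithm takes a cap $\bar\sigma\in(0,\infty]$. A run of LazyQ$(1,\rho)$ raises an **alarm**, and ends, as soon as
$$\min_sV_t(s)>0\qquad\text{or}\qquad\max_sV_t(s)>\bar\sigma.$$
When $\bar\sigma\ge\sigma$, an alarm certifies that $\rho<\rho^\star$. Indeed, $\rho\ge\rho^\star$ implies $V_t\le h$ by Lemma 3.2(ii).

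> **Algorithm 2: Average-reward LazyQ.**
>
> Start with $u=0$, $\varepsilon=1$ and $\beta=1$. Repeat until $T$ steps have been played:
> 1. From the current state, run a fresh copy of LazyQ$(1,u+\varepsilon)$ for $\beta/\varepsilon$ steps or until an alarm.
> 2. If there was an alarm, set $u\leftarrow u+\varepsilon$. Otherwise set $\varepsilon\leftarrow\varepsilon/2$.
> 3. After four alarms with the same $(\beta,\varepsilon)$, set $\beta\leftarrow2\beta$ and $\varepsilon\leftarrow1$.

Every copy uses the same $L$ and $G$.

**Lemma 4.6 (One run).** *Let $\bar\sigma\ge\sigma$, and suppose that $B=\min\{\bar\sigma,D\}$ is finite. Put $W=\sqrt{\sigma SAT}+BSA$. For any $\rho\ge0$ and any starting state, w.h.p. a run of length $n\le T$ satisfies*
$$\sum_{t<n}(c_t-\rho)\lesssim W\qquad\text{and}\qquad\sum_{t<n}(\rho^\star-c_t)\lesssim W.$$

**Theorem 4.7.** *Consider a weakly communicating MDP and any cap $\bar\sigma\ge\sigma$. With probability at least $1-\delta$, Algorithm 2 has regret*
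$$\tilde O\big(\sqrt{\sigma SAT}+\min\{\bar\sigma,D\}\,SA\big).$$
*It uses $O(SA\iota^2)$ memory and $O(\log(AT))$ operations in every step.*

Regret never exceeds $T$, and $\min\{T,y\}\le\sqrt{Ty}$. Three choices of the cap therefore give the results announced above.

- If $\sigma\le\bar\sigma=O(\sigma)$, the regret is $\tilde O(\sqrt{\sigma SAT})$.
- If $\bar\sigma=\infty$, the regret is $\tilde O(\sqrt{\sigma SAT}+DSA)$, and hence also $\tilde O(\sqrt{DSAT})$.
- If $\bar\sigma=\sqrt{T/(SA)}$, the regret is $\tilde O(\sqrt{\sigma SAT}+\sigma^2SA)$. When this cap is below $\sigma$, the bound holds because $T<\sigma^2SA$.

Zamir et al. (2026) show that a lower-order term of order $\sigma^2SA$ is necessary for span-dependent bounds without prior knowledge.

## 5 Conclusion

Lazy local propagation attains minimax regret, up to logarithmic factors, in average-reward, discounted and shortest path problems. It needs logarithmic time per step and memory nearly linear in the number of state-action pairs. The results are theoretical, and we have not optimized the powers of the logarithms. We leave open whether the sharper rate for finite-horizon MDPs with step-independent transitions is attainable at the same cost.

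## A Other Related Work

**Local planning.** Prioritized sweeping (Moore and Atkeson, 1993) propagates large value changes through a stored model. Efroni et al. (2019) show that one-step planning can preserve episodic regret bounds. Their backups still read rows of the model.

**Variance reduction.** Estimating a value function as a reference plus a correction is due to Sidford et al. (2018) with a simulator, and to Zhang et al. (2020) online. Jin et al. (2024) estimate successive differences and truncate their size. Ji and Li (2023) use a reference to obtain optimal model-free discounted regret, under a related criterion, after a burn-in of $SA\cdot\mathrm{poly}(1/(1-\gamma))$ steps. Our residues form a hierarchy of such references. Zurek and Chen (2026) and arXiv:2612.20059 study model-free sample complexity for finding a near-optimal policy, whereas we study regret during exploration.

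**Other borrowed tools.** The dyadic schedule is the logarithmic method of Bentley and Saxe (1980). Telescoping a convex function of the values extends the total-variance argument of Azar et al. (2013). Searching over a cost offset is classical in average-cost planning (Bertsekas, 1998). The moment argument in Lemma B.1 is known as Khas'minskii's lemma.

## B Proofs of Theoretical Results

We write $y_+=\max\{y,0\}$ and $y_-=\max\{-y,0\}$. A run that ends early is continued virtually to $T$ steps. We often use that a nondecreasing $[0,B]$-valued sequence of functions satisfies
$$\sum_t\|f_{t+1}-f_t\|_\infty\le BS.\tag{3}$$

### B.1 Proof of Lemma 3.1

Fix a level, a block, a pair $x$ and an integer $d\le T$. Condition on the history at the start of the block, which determines the residue. The successors observed at subsequent visits to $x$ are independent draws from $P_x$. If there are too few visits, pad this list with further independent draws. Thus the $G$ group sums are independent, and each is a sum of $d$ nonnegative variables with mean $\mu$ and variance $v$.

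The claim is immediate if $\mu=0$ or $d=0$. Otherwise, by Theorem 2.1, some group sum is below $(d+1)\mu$, except with probability $(12/13)^G\le e^{-\iota}$. This gives $q\le\mu$.

Each summand $Y$ satisfies $\mu-Y\le\mu$. By Theorem 2.2, except with probability $Ge^{-\iota}$, every group sum is at least $d\mu-\sqrt{2dv\iota}-\mu\iota$. Hence
$$\mu-q\le\sqrt{\frac{2v\iota}{d+1}}+\frac{2\iota\mu}{d+1}.$$
Use $d+1\ge k/G$, and take a union bound over levels, blocks, pairs and $d$. ∎

### B.2 Proof of Lemma 3.2

Lemma 3.1 gives $\sum_\ell q_t^{(\ell)}\le P_tV_t$. Thus each value proposed for $Q(x)$ at a time $u\le t$ is at most $c(x)-\rho+\gamma P_xV_u$. Since $V_u\le V_t$, we obtain (2).

Statement (i) follows from $V_t(s)\le Q_t(x)$, $\rho\ge0$ and $\gamma\le1$. For (ii), suppose that $V_t\le U$, and apply (2) to the action attaining the minimum in the hypothesis. This gives $V_{t+1}(s)\le U(s)$, and induction finishes the proof. ∎

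### B.3 Proof of Theorem 3.3

For each state and level, keep a saved value and a time stamp. Just before updating $V(s_t)$, consider each level whose stamp at $s_t$ differs from $[t]_\ell$. Save the current value there and set the stamp to $[t]_\ell$. Then $V_{[t]_\ell}(s)$ is the saved value if its stamp equals $[t]_\ell$, and is the current value otherwise. So a residue can be evaluated at a state in constant time.

For each pair and level, keep a block stamp, the count $k$, the $G$ group sums, the reserve, and the minimum of the sums updated in the current cycle. If the stamp is stale, reset the count and the reserve. During the first cycle, overwrite the group sums instead of adding to them. At the end of each cycle, compute the reserve from the running minimum. This takes constant time per level.

A tournament tree at each state finds and updates the minimizing action in $O(\log A)$ time. Finally, tag every cell with a run number, and treat cells from older runs as freshly initialized. The total memory is $O(SALG)$. ∎

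### B.4 Proof of Lemma 4.3

Let $\mathcal R=\{2^i\theta:2\le i\le L\}$. We first prove two inequalities for a function $g$ with values in $[0,B]$ and mean $\mu=Pg$.

Suppose that $R\in\mathcal R$ and $R\ge4\mu$. Where $g\ge R$, both $\mu$ and $\theta$ are at most $g/4$, so $(g-\mu)^2/(g+\mu+\theta)\ge g/3$. Therefore
$$P(g-R)_+\le3\chi_P(g).\tag{4}$$

Next, let $R_0$ be the least number $2^i\theta$, with $i\ge2$, that is at least $4\mu$. Then $R_0\le8(\mu+\theta)$. Where $g\le2R_0$, we have $g+\mu+\theta\le17(\mu+\theta)$. Where $g>2R_0$, some $R\in\mathcal R$ with $R\ge R_0$ satisfies $2R<g\le4R$. There, $(g-\mu)^2\le g^2\le8R(g-R)$. Hence
$$\mathrm{Var}_P(g)\le17(\mu+\theta)\chi_P(g)+8\sum_{R\in\mathcal R,\ R\ge4\mu}R\,P(g-R)_+.\tag{5}$$

Apply (5) to each $f_I$ at level $\ell$ and divide by $w_P(I)$. Since $w_P(I)\ge\chi_P(f_I)$, the first terms contribute at most
$$17\sum_I(Pf_I+\theta)\le34B.$$

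For the second terms, fix $R\in\mathcal R$. Call a dyadic interval $J$ *light* if $Pf_J\le R/4$, and *heavy* otherwise. Only light intervals contribute at threshold $R$, and dyadic subintervals of light intervals are light.

Each level has at most $4B/R$ heavy intervals. A maximal light interval is either $[0,2^L)$ or a child of a heavy interval. So there are at most $1+8LB/R\le9LB/R$ maximal light intervals.

Let $J$ be one of them, and let $I_1,\dots,I_k$ be its level-$\ell$ subintervals in order. Put
$$z_0=0,\qquad z_i=P(f_{I_i^+}-f_{J^-}-R)_+.$$
For $y,y'\ge0$ we have $(y+y'-R)_+\ge(y-R)_++(y'-R)_+$. Thus $P(f_{I_i}-R)_+\le z_i-z_{i-1}$. Since $J$ is light, (4) applies to $f_{I_i^+}-f_{J^-}$ and gives $\theta+z_i\le3w_P(I_i)$. Consequently,
$$\sum_i\frac{P(f_{I_i}-R)_+}{w_P(I_i)}\le3\sum_i\frac{z_i-z_{i-1}}{\theta+z_i}\le3\log(1+B/\theta)\le6L.$$

Threshold $R$ therefore contributes at most $8R\cdot(9LB/R)\cdot6L=432BL^2$. There are at most $L$ thresholds, and $34B+432BL^3\le500BL^3$. ∎

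### B.5 A drift lemma

**Lemma B.1.** *Let $g$ be adapted and $[0,B]$-valued. Define*
$$d_t=P_tg_t-g_t(s_t),\qquad j_t=|g_t(s'_t)-g_{t+1}(s_{t+1})|,$$
$$\Gamma_n=B+\sum_{t<n}(d_t)_-+\sum_{t<n-1}j_t.$$
*W.h.p., for all $n\le T$,*
$$\sum_{t<n}|d_t|\lesssim\Gamma_n\qquad\text{and}\qquad|M_n(g)|\lesssim\sqrt{B\Gamma_n}.$$

*Proof.* Fix $\Gamma\ge B$ and let $e_t=\mathbf 1\{\Gamma_{t+1}\le\Gamma\}$. This indicator is $\mathcal F_t$-measurable and nonincreasing in $t$. Put $X_t=e_t(d_t)_+$. For every $t$,
$$\mathbb E\Big[\sum_{u\ge t}X_u\,\Big|\,\mathcal F_t\Big]=\mathbb E\Big[\sum_{u\ge t}e_u\big(g_u(s'_u)-g_u(s_u)+(d_u)_-\big)\,\Big|\,\mathcal F_t\Big]\le\Gamma.$$
For the inequality, let $\tau\ge t$ be the last time with $e_\tau=1$, if there is one. Telescoping bounds the inner sum by $\Gamma_{\tau+1}\le\Gamma$.

Expanding the power and conditioning on the last index but one, repeatedly, gives
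$$\mathbb E\Big(\sum_tX_t\Big)^p\le p!\ \mathbb E\sum_{t_1\le\dots\le t_p}X_{t_1}\cdots X_{t_p}\le p!\,\Gamma^p.$$
Hence $\mathbb E\exp(\sum_tX_t/(2\Gamma))\le2$, so $\sum_tX_t\le2\iota\Gamma$ except with probability $2e^{-\iota}$.

Since $B\le\Gamma_n\le2TB$, take a union bound over $\Gamma=2^iB$ for $0\le i\le L+1$. For each $n$, use the least such $\Gamma\ge\Gamma_n$. This gives $\sum_{t<n}(d_t)_+\le4\iota\Gamma_n$ and proves the first claim.

Now apply the first claim to $g_t^2/B$. Its jumps are at most $2j_t$, and its drift satisfies
$$d'_t=\frac{\mathrm{Var}_{x_t}(g_t)+(P_tg_t)^2-g_t(s_t)^2}{B}\ge\frac{\mathrm{Var}_{x_t}(g_t)}B-2(d_t)_-.$$
In particular, $(d'_t)_-\le2(d_t)_-$, so $\sum_{t<n}|d'_t|\lesssim\Gamma_n$. The same inequality then gives $\sum_{t<n}\mathrm{Var}_{x_t}(g_t)\lesssim B\Gamma_n$. Theorem 2.2, with a union bound over both signs and over $v=2^iB^2$ for $0\le i\le L$, proves the second claim. ∎

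### B.6 Proof of Lemma 4.4

**Part (a).** For each $\ell$, apply Lemma B.1 to $g_t=f_{[t]_\ell}$. The hypothesis gives $(d_t)_-\le\kappa_t$. By (3), the jumps within episodes sum to at most $BS$. Each new episode adds at most $B$.

**Part (b).** Put $\Lambda=\Delta_n(f)+B(S+K_n)$. Lemma B.1 applied to $f$ gives $|M_n(f)|\lesssim\sqrt{B\Lambda}$.

Fix $\ell<m\le L$ and let $g_t=f_{[t]_\ell}-f_{[t]_m}$. We claim that w.h.p., for all $n$,
$$\sum_{t<n}\chi_{P_t}(g_t)\lesssim\Lambda.\tag{6}$$

Let $\psi(y)=(y+\theta)\log(1+y/\theta)-y$. Then $\psi(0)=0$, and on $[0,B]$ we have $0\le\psi'\le2L$ and $\psi''(y)=1/(y+\theta)$. Taylor's theorem around $P_tg_t$ gives
$$P_t\psi(g_t)-\psi(P_tg_t)\ge\tfrac12\chi_{P_t}(g_t).$$
The drift $d_t$ of the sequence $\psi(g_t)$ therefore satisfies
$$d_t\ge\tfrac12\chi_{P_t}(g_t)-2L\,|P_tg_t-g_t(s_t)|.\tag{7}$$

The subtracted terms sum to at most $4L\Delta_n(f)$, and so do the negative parts of $d_t$. The sequence $\psi(g_t)$ takes values in $[0,2LB]$. By (3), its jumps sum to at most $2L(2BS+BK_n)$. Lemma B.1 gives $\sum_{t<n}|d_t|\lesssim\Lambda$. Summing (7) proves (6).

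Now fix a level $\ell$, and extend $f$ constantly up to time $2^L$. The block starting at $b$ contributes to $\Psi_n(f)$ only if $b/2^\ell$ is odd. In that case its increment is $f_{I_b}$, where $I_b=[b-2^\ell,b)$.

If $t$ lies in this block, every dyadic interval containing $I_b$ starts at $[t]_m$ for some $m>\ell$. Thus, summing over these blocks and using (6),
$$\sum_{b,x}N_{\ell,b}(x)\,w_{P_x}(I_b)\le n\theta+\sum_{m>\ell}\sum_{t<n}\chi_{P_t}(f_{[t]_\ell}-f_{[t]_m})\lesssim\Lambda.$$
Lemma 4.3 holds pathwise for each $P_x$, so
$$\sum_{b,x}\frac{\mathrm{Var}_x(f_{I_b})}{w_{P_x}(I_b)}\le500\,BSA\,L^3.$$
By Cauchy–Schwarz, level $\ell$ contributes $\tilde O(\sqrt{BSA\Lambda})$. Sum over the levels and use $\sqrt{BSA\cdot BS}\le BSA$. ∎

### B.7 Proof of Theorem 4.1

Since $V_t(s_t)=Q_t(x_t)$, the update rule gives
$$c_t-\rho+\gamma P_tV_t-V_t(s_t)\le Q_{t+1}(x_t)-Q_t(x_t)+\gamma\sum_\ell\big(P_tr_t^{(\ell)}-q_t^{(\ell)}\big).$$
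The increments of $Q$ sum to $\sum_xQ_n(x)$, which is at most $(B+1)SA$ by (2).

By Lemma 3.1, a pair visited $N$ times in a block contributes $\tilde O(\sqrt{Nv}+\mu)$ to the last term. For a fixed pair and level, the residues are increments of $V$ over disjoint time intervals. Their means $\mu$ therefore sum to at most $B$. Adding $\gamma M_n(V)$ to both sides gives
$$\sum_{t<n}\big(c_t-\rho+\gamma V_t(s'_t)-V_t(s_t)\big)\lesssim\Psi_n(V)+BSA.\tag{8}$$

Apply Lemma 4.4 to $\min\{V_t,B\}$, which equals $V_t$ for $t<n$. By Lemma 3.2(i), part (a) holds with $\kappa_t=c_t$. Part (b) then bounds $\Psi_n(V)$ as required. ∎

### B.8 Proofs of Theorems 4.2 and 4.5

If $V_{n-1}\le B$, telescoping and (3) give
$$\sum_{t<n}\big(V_t(s_t)-V_t(s'_t)\big)\le BS+\sum_{t<n:\ t\text{ starts an episode}}V_t(s_t).\tag{9}$$
In a continuing task the last sum is zero. In both theorems, Lemma 3.2(ii) gives $V_t\le V^\star$.

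**Discounted case.** Take $B=1/(1-\gamma)$. The regret is at most
$$\sum_t\big(c_t-(1-\gamma)V_t(s_t)\big)=\sum_t\big(c_t+\gamma V_t(s'_t)-V_t(s_t)\big)+\gamma\sum_t\big(V_t(s_t)-V_t(s'_t)\big).$$
By Theorem 4.1 and (9), this is $\tilde O(\sqrt{BSAT}+BSA)$. The regret is also at most $T$, which removes the second term.

**SSP case.** Let $Y$ be the positive part of the regret, so that $\sum_{t<n}c_t\le Y+BK_n$. Theorem 4.1 and (9) give
$$Y\lesssim\sqrt{BSA\,(Y+BK_n)}+BSA.$$
Solving for $Y$ proves the bound. ∎

### B.9 Proof of Lemma 4.6

**Range of the values.** Suppose that $f\ge0$ vanishes at some state and satisfies $f(s)\le1+P_{s,a}f$ for all pairs. If $D<\infty$, follow a policy that reaches this state in expected time at most $D$. Optional stopping gives $f\le D$.

By (1), this applies to $h$, so $\sigma\le B$. By Lemma 3.2(i), it also applies to $V_t$ before an alarm. Hence $V_t\le B$ for $t<n$. Whenever we invoke Lemma 4.4 below, we first replace $V_t$ by $\min\{V_t,B\}$, which changes nothing for $t<n$.

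**The second inequality.** Apply Lemma 4.4 to the constant sequence $h$, with range $\sigma$ and $\kappa_t=1$. It gives $|M_n(h)|\lesssim W$. Telescoping then yields
$$\Big|\sum_{t<n}\big(P_th-h(s_t)\big)\Big|\lesssim W.\tag{10}$$
Equation (1) gives $\rho^\star-c_t\le P_th-h(s_t)$, which proves the second inequality.

**The first inequality when $\rho\ge\rho^\star$.** Here $V_t\le h\le\sigma$. Apply Theorem 4.1 and (9) with $\sigma$ in place of $B$.

**The first inequality when $\rho<\rho^\star$.** Now $V_t$ may exceed $h$, so we split it as
$$V_t=E_t+F_t,\qquad E_t=(V_t-h)_+,\qquad F_t=\min\{V_t,h\}.$$
Both sequences are nondecreasing, with $E_t\le B$ and $F_t\le\sigma$. Define
$$\kappa(s,a)=c(s,a)-\rho+P_{s,a}h-h(s),\qquad Z=\sum_{t<n}\kappa(x_t).$$
By (1), $\kappa\ge0$.

We claim that $E_t(s)\le\kappa(s,a)+P_{s,a}E_t$ for all pairs. This is clear if $E_t(s)=0$. Otherwise $V_t(s)>0$, so (2) gives $V_t(s)\le c(s,a)-\rho+P_{s,a}V_t$. Subtracting $h(s)$ and using $V_t-h\le E_t$ proves the claim.

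Lemma 4.4(a) now gives $\Delta_n(E)\lesssim Z+BS$ and $\Delta_n(V)\lesssim n+BS$. By the triangle inequality, $\Delta_n(F)\lesssim n+Z+BS$. Standard deviation is a seminorm, so $\Psi_n$ is subadditive. Lemma 4.4(b) gives
$$\Psi_n(V)\le\Psi_n(E)+\Psi_n(F)\lesssim\sqrt{BSA\,Z}+\sqrt{\sigma SA(n+Z+BS)}+BSA\lesssim W+\sqrt{WZ}.$$

By (8) and (9), it follows that $\sum_{t<n}(c_t-\rho)\lesssim W+\sqrt{WZ}$. By (10), this sum differs from $Z$ by $\tilde O(W)$. Hence $Z\lesssim W+\sqrt{WZ}$. This implies $Z\lesssim W$, and the first inequality follows. ∎

### B.10 Proof of Theorem 4.7

Let $B=\min\{\bar\sigma,D\}$. If $BSA>T$, the regret bound is trivial. Otherwise, apply Lemmas 3.1 and 4.6 to each run, conditionally on the history before it, and take a union bound over the at most $T$ runs. We obtain a deterministic $R=\tilde O(W)$, with $R\ge1$, such that every run satisfies
$$\sum(c_t-\rho)\le R,\qquad\sum(\rho^\star-c_t)\le R.\tag{11}$$
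On this event every alarm certifies $\rho<\rho^\star$. Thus $u\le\rho^\star$ throughout.

We show that $\beta$ is never doubled once $\beta\ge2R$. For such a $\beta$, we claim that $\rho^\star-u\le4\varepsilon$ whenever a value of $\varepsilon$ is first used. This is clear for $\varepsilon=1$. If a run completes its $\beta/\varepsilon$ steps, adding the inequalities in (11) gives
$$\rho^\star-(u+\varepsilon)\le2R\varepsilon/\beta\le\varepsilon.$$
So the claim holds again after $\varepsilon$ is halved. Four alarms at one value of $\varepsilon$ would certify $u+4\varepsilon<\rho^\star$ for the initial $u$, contradicting the claim. Hence $\beta\le4R$ always.

There are therefore $O(\log(4R))=\tilde O(1)$ values of $\beta$. Each has at most $L+2$ values of $\varepsilon$, since a completed run lasts at least $1/\varepsilon$ steps. Each pair $(\beta,\varepsilon)$ has at most four runs. A run of length $n\le\beta/\varepsilon$ has regret
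$$\sum(c_t-\rho)+n(\rho-\rho^\star)\le R+n\varepsilon\le5R.$$
Summing over the $\tilde O(1)$ runs gives regret $\tilde O(W)$.

Only $V(s_t)$ changes in step $t$. An alarm can thus be detected in constant time, by comparing this value with $\bar\sigma$ and counting the states with positive value. The time and memory bounds follow from Theorem 3.3. ∎
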